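\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\hatX}{\mathbf{\hat X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\title{On the advantages of efficient stochastic encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under squared error and perfect perceptual quality, randomness shared by encoder and decoder can lower the distortion by at most a factor of two. This bound assumes a decoder of unlimited power. We determine what replaces it when sources and codecs are circuits of polynomial size. Allow a deterministic encoder to work on batches of data points, with inverse polynomial slack in rate, distortion and total variation. Then the worst-case factor is exactly four if infinitely-often one-way functions exist, and exactly two otherwise. The factor of four is achieved by a black-box construction which applies a given codec twice. For a single data point, the same construction replaces shared by private randomness at about twice the rate. In the random oracle model we show that this doubling is necessary, and that at equal rates the advantage of shared randomness on a single data point is unbounded.
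\end{abstract}

\section{Introduction}
A lossy codec has \textit{perfect perceptual quality} if its reconstructions are distributed like the data \citep{blau2019}. Using the uniform distribution on a circle, \citet{theis2021} showed that under this constraint a stochastic encoder can beat every deterministic one, provided that it shares its randomness with the decoder. They asked when such an advantage occurs, and whether it survives if many data points are encoded together.

A \textit{stochastic codec} of rate $R$ and distortion $D$ is a pair of functions $f, g$ with
\begin{align}
    K = f(\X, U) \in \{0,1\}^R, \qquad \hatX = g(K, U), \qquad D = \E\|\X - \hatX\|^2,
\end{align}
where $U$ is a string of uniform bits independent of the data $\X$. A short argument limits what $U$ can be worth. Fix its best value $u$, send $K = f(\X, u)$, and let the decoder sample from the posterior of $\X$ given $K$. The encoder is now deterministic, the perceptual quality is perfect, and the distortion is
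\begin{align}
    \label{eq:two}
    2\,\E\|\X - \E[\X \mid K]\|^2 \leq 2D
\end{align}
\citep{blau2019,yan2021}. The factor of two cannot be improved, even for long batches \citep{saldi2015,wagner2022}, and the asymptotic trade-off is known for every amount of shared randomness \citep[see also][]{qu2025}. In information theory, the largest advantage of stochastic encoders is therefore 3\,dB.

This argument does not apply to codecs that have to run in a reasonable time. Posterior sampling can be intractable even if the source is easy to sample \citep{gupta2024}, and computational limits are known to change what lossless compression can do \citep{yao1982}. It is not obvious that an efficient stochastic codec can be replaced by an efficient deterministic one at \textit{any} bounded loss, and we know of no earlier result of this kind.

We show that it can be replaced if the data come in batches, and that the right figure is 6\,dB. This figure is attained precisely if one-way functions exist, in the infinitely-often sense. For a single data point we obtain 6\,dB with private randomness and about twice the rate. In the random oracle model, a codec with only $\alpha > 1$ times the rate can lose a factor of $\lceil \alpha/(\alpha-1) \rceil^2$, which is unbounded as $\alpha \to 1$.

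\section{Efficient codecs}
All objects depend on a size parameter $n$, and logarithms are binary. An algorithm is \textit{efficient} if it is given by Boolean circuits of size $\poly(n)$. Like a neural network, such a circuit may contain constants chosen for the source. A source is efficient if an efficient algorithm samples it from uniform bits, as a vector of fixed-point numbers with $\|\X\| \leq \poly(n)$.

We compare stochastic codecs satisfying $\hatX \sim \X$ with codecs \textit{without shared randomness}, whose encoder and decoder use independent random bits. Deterministic encoders with stochastic decoders are a special case. Such a codec may encode a batch of $L$ independent data points into one message of fixed length. Its rate $R'$ and distortion $D'$ are measured per data point. Its \textit{error} is the total variation distance between the distribution of the whole reconstructed batch and that of the original batch.

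Call a factor $c$ \textit{sufficient} if the following holds. For every efficient source, every efficient stochastic codec with $\hatX \sim \X$, and every $\eps = 1/\poly(n)$, there is an efficient codec with a deterministic encoder, on batches of polynomial size, such that for all large $n$
\begin{align}
    \label{eq:sufficient}
    R' \leq R + \eps, \qquad D' \leq cD + \eps, \qquad \text{error} \leq \eps.
\end{align}

An efficient function is \textit{infinitely-often one-way} if there is an infinite set $\mathcal{N}$ such that every efficient algorithm finds a preimage of its value at a random input with probability $n^{-\omega(1)}$ as $n \to \infty$ in $\mathcal{N}$. It is \textit{one-way} if we can take $\mathcal{N} = \mathbb{N}$.

\begin{theorem}
    \label{th:main}
    The smallest sufficient factor is $4$ if infinitely-often one-way functions exist, and $2$ if they do not.
\end{theorem}

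The next two sections describe the constructions behind the factor of four, and Appendix~D completes the proof. We use two results from cryptography. Their reductions work one input length at a time, so they hold in the following form for circuits.
\begin{itemize}
    \item[(F1)] If infinitely-often one-way functions exist, then for every polynomial $m$ there is an efficient \textit{generator} $G: \{0,1\}^n \to \{0,1\}^{m(n)}$ whose output on a uniform input is indistinguishable from uniform bits. That is, every efficient test has advantage $n^{-\omega(1)}$ along some fixed infinite set $\mathcal{N}$. If one-way functions exist, we can take $\mathcal{N} = \mathbb{N}$ \citep{hill1999}.
    \item[(F2)] If infinitely-often one-way functions do not exist, then for every efficient $F$ and every $\delta = 1/\poly(n)$ there is an efficient randomized $F^-$ such that, for uniform $Z$, the pairs $(Z, F(Z))$ and $(F^-(F(Z)), F(Z))$ are within $\delta$ in total variation \citep{impagliazzo1989}.
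\end{itemize}

\section{Encoding twice}
\label{sec:twice}
The usual way to remove shared randomness is to let the encoder pick it from a short list and send the index \citep{newman1991}. This preserves the distortion. It does not preserve perceptual quality, because the decoder can then produce only a small set of reconstructions. The decoder has to add noise, and it has to do so without leaving the data distribution. The given codec is itself an efficient way to add such noise.

Fix hash functions $h_1, \dots, h_L$. The encoder draws a seed $S$ of $C$ bits, computes
\begin{align}
    \label{eq:enc}
    U_a = h_a(S, K_1, \dots, K_{a-1}), \qquad K_a = f(\X_a, U_a), \qquad a = 1, \dots, L,
\end{align}
and sends $(S, K_1, \dots, K_L)$. The decoder recovers the $U_a$, draws private strings $U_a'$, and computes
\begin{align}
    \label{eq:dec}
    \Z_a = g(K_a, U_a), \qquad \Y_a = g(f(\Z_a, U_a'), U_a').
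\end{align}
Its output is $(\Y_1, \dots, \Y_L)$. We call this the codec with two \textit{passes}. With $j$ passes, the decoder repeats its private step $j - 1$ times.

By the triangle inequality, two passes at most quadruple the distortion on average over random hash functions. Because the second pass goes through $R$ bits, it hides all but about $R$ bits of the bias of the first. A seed of about $R$ bits is therefore enough for one data point. In a batch, the earlier messages supply most of the seed for the later ones, an idea suggested informally by \citet{wagner2022}. Appendix~A shows that a seed of order $(R+1)\sqrt{L}$, up to a logarithmic factor, makes the \textit{joint} distribution of the outputs nearly perfect. So short a seed can be extracted from a few additional data points, which makes the encoder deterministic (Appendix~D).

If the joint distribution of $(\X, \hatX)$ is symmetric, as it is for universal quantization on the circle, then $\X_a$ and $\Y_a$ are independent and identically distributed given $\Z_a$. Two passes then cost at most a factor of two. To lose a factor of four, a codec has to move its input in a consistent direction. We now construct a source on which efficient codecs are forced to do that.

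\section{One-way circle}
\label{sec:circle}
The data will be a point on a circle together with a record which is easy to advance but hard to rewind. We combine a chain of keys \citep{bellare2003}, a commitment \citep{naor1991}, and authentication keys too long to transmit, as in bounded-retrieval cryptography \citep{dziembowski2006}.

Fix an integer $J \geq 1$; Theorem~\ref{th:main} needs only $J = 1$. Let $\F$ be the field with $2^n$ elements, let $d \geq n$ be polynomial in $n$, and put $\ell = dn$. Let $T$ be the least power of two with $T \geq n^2$. Starting from a uniform $\kappa_0 \in \{0,1\}^n$, a generator $G$ defines \textit{short keys} $\kappa_e \in \{0,1\}^n$ and \textit{long keys} $b_{e,v} \in \F^d$ by
\begin{align}
    (\kappa_{e+1}, b_{e,1}, \dots, b_{e,J}) = G(\kappa_e), \qquad e = 0, 1, \dots
\end{align}
The \textit{label} of this chain is $(\rho,\, G'(z) + \rho\kappa_0)$. Here $G'$ denotes the first $4n$ bits of $G$, the strings $z \in \{0,1\}^n$ and $\rho \in \{0,1\}^{4n}$ are uniform, and the arithmetic is in the field with $2^{4n}$ elements, with $\kappa_0$ padded by zeros.

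Draw a uniform time $t \in \{0, \dots, T-1\}$ and write $t = (J+1)e + i$, with \textit{epoch} $e$ and \textit{phase} $i \in \{0, \dots, J\}$. The \textit{record} consists of the label, $t$, $\kappa_{e+1}$, and $J$ slots,
\begin{align}
    \text{slot } v =
    \begin{cases}
        (r_v, \langle b_{e,v}, r_v \rangle) & \text{if } v \leq i, \\
        b_{e,v} & \text{if } v > i,
    \end{cases}
\end{align}
where the $r_v \in \F^d$ are independent and uniform. Reading label and record as bit vectors of fixed length, the data point is
\begin{align}
    \X = \Big( 2(J+1) \cdot \text{label},\ \ \frac{T}{2\pi}\cos\frac{2\pi t}{T},\ \ \frac{T}{2\pi}\sin\frac{2\pi t}{T},\ \ 2^{-n} \cdot \text{record} \Big),
\end{align}
rounded to $n$ binary places. This source is efficient. A step along the circle has length $1 + o(1)$, and a change of label is expensive. The record hardly affects the distortion, but a realistic reconstruction must contain a valid one.

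\subsection{With shared randomness}
\label{sec:with}
The following codec advances the time by one step.
\begin{itemize}
    \item If $t = T-1$, the decoder uses $U$ to draw a new data point with time $0$.
    \item Otherwise, if $i < J$, both sides read $r_{i+1}$ from $U$. The encoder sends the record with slot $i+1$ replaced by the single field element $\langle b_{e,i+1}, r_{i+1} \rangle$.
    \item Otherwise, the encoder sends the label, $t$ and $\kappa_{e+1}$. The decoder obtains the first record of the next epoch from $G(\kappa_{e+1})$.
\end{itemize}
Each case maps the distribution of the data at time $t$ exactly to the distribution at time $t + 1 \bmod T$, so $\hatX \sim \X$. The label has $8n$ bits and changes with probability at most $1/T \leq n^{-2}$. Hence
\begin{align}
    \label{eq:stoch}
    R = (J-1)\ell + O(n), \qquad D = 1 + o(1).
\end{align}

\subsection{Without shared randomness}
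Suppose a codec wants to keep the label and stay in the same epoch. For each slot it could send the long key, which lets the decoder authenticate an $r_v$ of its own choice, or it could send $r_v$. Either costs $\ell$ bits, and the long keys cannot be compressed because $\kappa_e$ is not in the record. With noticeably fewer than $J\ell$ bits, the codec should therefore have to move to a later epoch. Since the distribution of the phase must be preserved, it then moves at least $J + 1$ steps on average.

Appendix~B proves this for $J = 1$ and any generator. The distortion is at least $4 - o(1)$ for efficient codecs with vanishing error, for any batch size and even at rate $d$, which can be any fixed power of $R$. Appendix~C proves it for every $J$ when a single data point is encoded and $G$ is a random oracle. The distortion is then at least $(J+1)^2 - o(1)$.

The example also shows how badly Eq.~\ref{eq:two} fails for efficient codecs. For $J = 1$, sending only the label and $t$ gives an exponentially small distortion if perceptual quality is ignored. Restoring it efficiently without shared randomness raises the distortion to a constant.

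\section{Discussion}
If one-way functions exist, stochastic encoders have an advantage which information theory does not see, and which persists for long batches. For batches it is nevertheless limited to 6\,dB, and it can be given up by a simple procedure which never samples from a posterior.

These are worst-case statements, and the one-way circle is artificial. It exploits the fact that perfect perceptual quality constrains every detail of the data. If reconstructions only have to fool efficient critics, the role of cryptography is reversed. The smallest sufficient factor is then $1$ if one-way functions exist, and $2$ if not even infinitely-often ones do (Appendix~E). Other relaxations of perceptual quality are surveyed by \citet{hamdi2026}.

Two questions remain open. Our lower bounds beyond a factor of four use a random oracle, and we do not know whether they follow from standard assumptions. And while the error in Appendix~A can be made exponentially small, we do not know whether it can be made zero.

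\begin{thebibliography}{99}
\bibitem[Bellare and Yee(2003)]{bellare2003} M.~Bellare and B.~Yee. Forward-security in private-key cryptography. \textit{CT-RSA}, 2003.
\bibitem[Blau and Michaeli(2019)]{blau2019} Y.~Blau and T.~Michaeli. Rethinking lossy compression: The rate-distortion-perception tradeoff. \textit{ICML}, 2019.
\bibitem[Cuff(2013)]{cuff2013} P.~Cuff. Distributed channel synthesis. \textit{IEEE Trans. Inf. Theory}, 59(11), 2013.
\bibitem[Dziembowski(2006)]{dziembowski2006} S.~Dziembowski. Intrusion-resilience via the bounded-storage model. \textit{TCC}, 2006.
\bibitem[Goldreich(1990)]{goldreich1990} O.~Goldreich. A note on computational indistinguishability. \textit{Inf. Process. Lett.}, 34(6), 1990.
\bibitem[Gupta et~al.(2024)]{gupta2024} S.~Gupta, A.~Jalal, A.~Parulekar, E.~Price, and Z.~Xun. Diffusion posterior sampling is computationally intractable. \textit{ICML}, 2024.
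\bibitem[Hamdi and G\"und\"uz(2026)]{hamdi2026} Y.~Hamdi and D.~G\"und\"uz. Lossy compression, realism, and coordination. arXiv:2608.12222, 2026.
\bibitem[H{\aa}stad et~al.(1999)]{hill1999} J.~H{\aa}stad, R.~Impagliazzo, L.~A.~Levin, and M.~Luby. A pseudorandom generator from any one-way function. \textit{SIAM J. Comput.}, 28(4), 1999.
\bibitem[Impagliazzo and Luby(1989)]{impagliazzo1989} R.~Impagliazzo and M.~Luby. One-way functions are essential for complexity based cryptography. \textit{FOCS}, 1989.
\bibitem[Lyons et~al.(1995)]{lyons1995} R.~Lyons, R.~Pemantle, and Y.~Peres. Conceptual proofs of $L \log L$ criteria for mean behavior of branching processes. \textit{Ann. Probab.}, 23(3), 1995.
\bibitem[Naor(1991)]{naor1991} M.~Naor. Bit commitment using pseudorandomness. \textit{J. Cryptology}, 4(2), 1991.
\bibitem[Newman(1991)]{newman1991} I.~Newman. Private vs.\ common random bits in communication complexity. \textit{Inf. Process. Lett.}, 39(2), 1991.
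\bibitem[Qu et~al.(2025)]{qu2025} X.~Qu, J.~Chen, L.~Yu, and X.~Xu. Rate-distortion-perception theory for the quadratic Wasserstein space. arXiv:2504.17236, 2025.
\bibitem[Saldi et~al.(2015)]{saldi2015} N.~Saldi, T.~Linder, and S.~Y\"uksel. Output constrained lossy source coding with limited common randomness. \textit{IEEE Trans. Inf. Theory}, 61(9), 2015.
\bibitem[Theis and Agustsson(2021)]{theis2021} L.~Theis and E.~Agustsson. On the advantages of stochastic encoders. \textit{Neural Compression Workshop at ICLR}, 2021.
\bibitem[von Neumann(1951)]{neumann1951} J.~von Neumann. Various techniques used in connection with random digits. \textit{NBS Appl. Math. Series}, 12, 1951.
\bibitem[Wagner(2022)]{wagner2022} A.~B.~Wagner. The rate-distortion-perception tradeoff: The role of common randomness. arXiv:2202.04147, 2022.
\bibitem[Yan et~al.(2021)]{yan2021} Z.~Yan, F.~Wen, R.~Ying, C.~Ma, and P.~Liu. On perceptual lossy compression: The cost of perceptual reconstruction and an optimal training framework. \textit{ICML}, 2021.
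\bibitem[Yao(1982)]{yao1982} A.~C.~Yao. Theory and applications of trapdoor functions. \textit{FOCS}, 1982.
\bibitem[Yassaee et~al.(2013)]{yassaee2013} M.~H.~Yassaee, M.~R.~Aref, and A.~Gohari. A technique for deriving one-shot achievability results in network information theory. \textit{ISIT}, 2013.
\end{thebibliography}

\section*{Appendix A}
This appendix analyzes the codec of Section~\ref{sec:twice}. No cryptographic assumption is needed. The argument is a form of soft covering \citep{cuff2013}. It conditions on the realized path and applies Jensen's inequality, in the manner of \citet{lyons1995} and \citet{yassaee2013}.

\begin{theorem}
    \label{th:twice}
    Let $(f, g)$ be a stochastic codec with rate $R$, distortion $D$ and $\hatX \sim \X$, for a source of finite support, and let $0 < \eps \leq 1$. There are affine maps $h_1, \dots, h_L$ over $\F_2$ for which the codec with $j$ passes has rate $R + C/L$, distortion at most $(1+\eps) j^2 D$, and error at most $\eps$, in each of the following cases:
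    \begin{enumerate}
        \item[(a)] $j = 2$, $L = 1$, and $C = R + \lceil 4\log(2/\eps) \rceil$;
        \item[(b)] $j = 2$, any $L$, and $C = \lceil c_0 (R+1) \sqrt{L} \log(2L/\eps) \rceil$ for an absolute constant $c_0$;
        \item[(c)] any $j \geq 2$, $L = 1$, and $C = \lceil 32\,\eps^{-4} (R/(j-1) + 2) \rceil$.
    \end{enumerate}
\end{theorem}

The new codec only evaluates $f$, $g$ and affine maps. It is thus efficient if $(f,g)$ is efficient and $j$, $L$ and $C$ are polynomially bounded.

\begin{proof}
    Let $\mu$ be the distribution of $\X$ and let $Q(z \mid x) = \Pr[g(f(x,U),U) = z]$, so that $\mu Q = \mu$. Write $p(k \mid u) = \Pr[f(\X,u) = k]$. Choose $h = (h_1, \dots, h_L)$ to be independent uniformly random affine maps. The values of $h_a$ at two different inputs are then independent and uniform.

    Averaged over $h$, the $U_a$ are uniform and independent of each other and of the data. Each $\Y_a$ therefore results from $j$ steps of the stationary chain $Q$, independently for different $a$. By Minkowski's inequality the average distortion is at most $j^2 D$.

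    \textit{Bounding the error.} Let $P_h$ be the distribution of the output batch given $h$, and put
    \begin{align}
        \phi_a(k, u) = p(k \mid u)\, \frac{Q^{j-1}(\Y_a \mid g(k,u))}{\mu(\Y_a)}.
    \end{align}
    Since $\mu Q^j = \mu$, the average of $\sum_k \phi_a(k,u)$ over uniform $u$ equals $1$. Summing over all messages gives
    \begin{align}
        W := \frac{P_h(\Y_1, \dots, \Y_L)}{\prod_a \mu(\Y_a)}
        = 2^{-C} \sum_{s, k_1, \dots, k_L} \prod_{a=1}^L \phi_a(k_a, h_a(s, k_{<a})).
    \end{align}
    Condition on the path $\tau = (S, (\X_a, U_a, K_a, \Y_a)_a)$. This fixes one value of each $h_a$ and leaves the maps independent. For a given message $(s,k)$, the value $h_a(s, k_{<a})$ equals $U_a$ if $(s, k_{<a}) = (S, K_{<a})$, and the remaining values are independent and uniform.

    Messages with $s \neq S$ thus contribute at most $1$ to $\E[W \mid \tau]$. Group the others by the first $a$ with $k_a \neq K_a$, putting the true message in the group $a = L$. The factors after position $a$ sum to $1$ in expectation, so
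    \begin{align}
        \E[W \mid \tau] \leq 1 + \Xi, \qquad
        \Xi = 2^{-C} \sum_{a=1}^L \eta_a \prod_{b<a} \xi_b,
    \end{align}
    where $\xi_b = \phi_b(K_b, U_b)$ and $\eta_a = \sum_k \phi_a(k, U_a)$.

    The Bhattacharyya coefficient of $P_h$ and $\mu^{\otimes L}$ is $\beta_h = \E[W^{-1/2} \mid h]$, and the error is at most $\sqrt{2(1 - \beta_h)}$. By Jensen's inequality, $\E \beta_h \geq \E (1+\Xi)^{-1/2} \geq 1 - \E\min(1,\Xi)$. Suppose that
    \begin{align}
        \label{eq:goal}
        \E \min(1, \Xi) \leq \eps^4/16.
    \end{align}
    Then the average error is less than $\eps^2/2$, so the error exceeds $\eps$ with probability less than $\eps/2$. The distortion exceeds $(1+\eps)j^2D$ with probability at most $1/(1+\eps) \leq 1 - \eps/2$. Some $h$ therefore meets both requirements. It remains to verify Eq.~\ref{eq:goal}.

    \textit{Case (a).} We drop the index $a$. For all $z$ we have $Q(y \mid z) \leq q(y) := \sum_k \Pr[g(k,U) = y]$, and $\sum_y q(y) = 2^R$. Both $\eta$ and $\iota := Q(\Y \mid \Z)/\mu(\Y)$ are at most $q(\Y)/\mu(\Y)$. As $\Y \sim \mu$,
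    \begin{align}
        \label{eq:moments}
        \E\eta \leq 2^R, \qquad \E\iota \leq 2^R.
    \end{align}
    Hence $\E\Xi \leq 2^{R-C} \leq \eps^4/16$.

    \textit{Case (b).} The $\xi_b$ are independent copies of $\xi = p(K \mid U)\,\iota$. The pair $(\Z,\Y)$ is distributed like $(\X,\Z)$, so
    \begin{align}
        \E\log\xi = I(\X;\Z) - H(K \mid U) \leq I(\X; K, U) - H(K \mid U) = 0.
    \end{align}
    We also have $\E[1/p(K \mid U)] \leq 2^R$ and $\E[1/\iota] \leq 1$. With Eq.~\ref{eq:moments} and the Cauchy--Schwarz inequality, this gives
    \begin{align}
        \E\, 2^{|\log\xi|/2} \leq \E\xi^{1/2} + \E\xi^{-1/2} \leq 2^{1 + R/2}.
    \end{align}
    So $\log\xi$ has sub-exponential norm $O(R+1)$. Let $\delta = \eps^4/48$. By Bernstein's inequality and a union bound, with probability at least $1 - \delta$ every sum $\sum_{b<a}\log\xi_b$ is at most $O((R+1)\sqrt{L}\log(2L/\delta))$. By Markov's inequality, $\sum_a \eta_a \leq L2^R/\delta$ with probability at least $1 - \delta$. If both events occur and $c_0$ is large enough, then $\Xi \leq \delta$. Thus $\E\min(1,\Xi) \leq 3\delta$.

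    \textit{Case (c).} Let $U^{(m)}$ and $\Y^{(m)}$ be the randomness and the output of pass $m$. Then $\E\log\eta = I(U^{(1)};\Y^{(j)})$. Stationarity and data processing give $I(U^{(m)};\Y^{(j)}) = I(U^{(1)};\Y^{(j-m+1)}) \geq I(U^{(1)};\Y^{(j)})$. Since the $U^{(m)}$ are independent,
    \begin{align}
        (j-1)\,\E\log\eta \leq I(U^{(1)}, \dots, U^{(j-1)}; \Y^{(j)}) \leq I(\Y^{(j-1)};\Y^{(j)}) \leq R.
    \end{align}
    The negative part of an information density has mean at most $1$. By Markov's inequality,
    \begin{align}
        \E\min(1,\Xi) \leq \Pr[\log\eta > C/2] + 2^{-C/2} \leq \frac{2}{C}\Big(\frac{R}{j-1} + 2\Big) \leq \frac{\eps^4}{16}.
    \end{align}
\end{proof}

\section*{Appendix B}
We now prove that the factor of four is needed on the one-way circle. Limits are taken along the set $\mathcal{N}$ of (F1).

\begin{theorem}
    \label{th:four}
    Let $G$ be a generator as in (F1), let $J = 1$, and let $d \geq n$ be any polynomial in $n$. The source of Section~\ref{sec:circle} has an efficient stochastic codec with $\hatX \sim \X$, $R = O(n)$ and $D = 1 + o(1)$. Every efficient codec without shared randomness, with any batch size, rate $R' \leq d$ and error $\eps$, has distortion
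    \begin{align}
        D' \geq 4(1 - 10\eps) - o(1).
    \end{align}
\end{theorem}

The stochastic codec was given in Section~\ref{sec:with}. We develop the tools for the lower bound for general $J$, since Appendix~C uses them too. Throughout, the codec is efficient and has no shared randomness.

Call $(\text{label}, t, \kappa_{e+1}, b_{e,1}, \dots, b_{e,J})$ the \textit{state} of a data point. The data point can be sampled efficiently from its state. In the \textit{ideal experiment}, all parts of each state other than $t$ are replaced by independent uniform strings.

\begin{lemma}
    \label{lem:ideal}
    The states of polynomially many data points are indistinguishable from those of the ideal experiment. Given the states, an efficient algorithm finds a preimage under $G$ of any of the tuples $(\kappa_{e+1}, b_{e,1}, \dots, b_{e,J})$ only with probability $o(1)$.
\end{lemma}
\begin{proof}
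    For each data point, replace $G(z)$ by a uniform string. The label becomes uniform and independent of $\kappa_0$. Then replace $G(\kappa_0), \dots, G(\kappa_e)$ by uniform strings, in this order. At each of these polynomially many steps, the input of $G$ is uniform and used nowhere else, so (F1) applies. Preimages can be verified efficiently, and in the ideal experiment a given tuple has one with probability at most $2^{-J\ell}$.
\end{proof}

A reconstructed record of phase $\hat\imath$ makes linear \textit{claims} about the long keys $b_{e,v}$ of the original data point. If $v \leq \hat\imath$, slot $v$ claims the value of $\langle b_{e,v}, \hat r_v \rangle$, and its \textit{claim space} is the span of $\hat r_v$. If $v > \hat\imath$, it claims all of $b_{e,v}$, and its claim space is $\F^d$. A reconstruction is a \textit{hit} if it contains a record of the right format and all its claims are true. This can be checked efficiently given the state.

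\begin{lemma}
    \label{lem:hits}
    If the codec has error $\eps$ and the expected fraction of hits is $\chi$, then
    \begin{align}
        D' \geq (J+1)^2(1 - 6\eps - 4\chi) - o(1).
    \end{align}
\end{lemma}
\begin{proof}
    Consider a uniformly chosen position in the batch, and mark the time, epoch and phase of its reconstruction with hats. The reconstruction lies outside the support of the source with probability at most $\eps$. In that case we set $\hat\imath = 0$.

    If $G'(z) + \rho\kappa = G'(z') + \rho\kappa'$ with $\kappa \neq \kappa'$, then $\rho$ is determined by $(z, z', \kappa - \kappa')$. At most $2^{3n}$ of the $2^{4n}$ values of $\rho$ arise in this way. So with probability $1 - o(1)$ the label determines $\kappa_0$, and any reconstruction in the support with the same label belongs to the same chain of keys. If it has $\hat e < e$, it contains $\kappa_{\hat e + 1}$, from which $\kappa_e$ can be computed. By Lemma~\ref{lem:ideal} this has probability $o(1)$. If it has $\hat e = e$, it is a hit. Finally, $\Pr[e < 2] = o(1)$.

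    Outside an event of probability $\eps + \chi + o(1)$, therefore, either the label has changed or $\hat e > e \geq 2$. In both cases
    \begin{align}
        \|\X - \hatX\| \geq J + 1 + \hat\imath - i - o(1).
    \end{align}
    In the first case this holds because the distance is at least $2(J+1)$. In the second, one arc between the two points has length $\hat t - t \geq J + 1 + \hat\imath - i$, the other has length greater than $t \geq 2(J+1)$, and the radius tends to infinity.

    The quantity $J + 1 + \hat\imath - i$ lies in $[0, 2(J+1)]$, and its mean is at least $J + 1 - J\eps$ because the error is $\eps$. Hence $\E\|\X - \hatX\| \geq (J+1)(1 - 3\eps - 2\chi) - o(1)$, and Jensen's inequality gives the claim.
\end{proof}

To count hits, run the decoder $N = nd$ additional times on the same message $M$, using fresh random bits $\omega$. For position $a$ and slot $v$, let $V_{a,v} \subseteq \F^d$ be the sum of the claim spaces of the hits among these additional runs. It is spanned by the claim spaces of at most $d$ of these hits. We call their indices a \textit{list}; there are at most $(N+1)^d$ possible lists.

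Among $N+1$ subspaces of $\F^d$, at most $d$ are not contained in the sum of the others. The $N+1$ runs are exchangeable, so the actual reconstruction $\hatX_a$ satisfies
\begin{align}
    \label{eq:span}
    \Pr[\hatX_a \text{ is a hit and, for some } v, \text{ its claim space is not in } V_{a,v}] \leq \frac{Jd}{N+1} = o(1).
\end{align}

\begin{proof}[Proof of Theorem~\ref{th:four}]
    We omit $v$. By Lemma~\ref{lem:hits} it is enough to show $\chi \leq \eps + o(1)$.

    First we show that the spaces $V_a$ are small. In the ideal experiment the $L$ long keys are uniform and independent of $\omega$. Given $\omega$, $M$ and the lists, the long key at position $a$ lies in a known affine subspace of dimension $d - \dim V_a$. Comparing entropies,
    \begin{align}
        Ldn \leq LR' + Ld\log(N+1) + n \sum_a \E[d - \dim V_a].
    \end{align}
    Thus $(Ld)^{-1}\sum_a \dim V_a$ has mean at most $(1 + \log(N+1))/n = o(1)$. This statistic lies in $[0,1]$ and can be sampled efficiently from the states. By Lemma~\ref{lem:ideal} its mean is also $o(1)$ in the real experiment. So the expected fraction of positions with $\dim V_a > d/2$ is $o(1)$.

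    Next we show that a realistic batch cannot stay inside small spaces. For a batch $\Y$, let $\mathcal{E}(\Y,\omega)$ be the following event. There are a message and lists such that, for at least $L/\sqrt{n}$ positions $a$, the listed claim spaces span at most $d/2$ dimensions, $\Y_a$ has phase $1$, and its vector $r$ lies in that span. The spans depend only on $\omega$, the message and the lists. If $\Y$ is drawn from the source independently of $\omega$, a union bound over messages, lists and sets of positions gives
    \begin{align}
        \Pr[\mathcal{E}] \leq 2^{LR'}\,(N+1)^{Ld}\; 2^L\; 2^{-(L/\sqrt{n})\,dn/2} = o(1).
    \end{align}
    The actual reconstructed batch is also independent of $\omega$, so for it $\Pr[\mathcal{E}] \leq \eps + o(1)$.

    A hit whose claim space lies in $V_a$, where $\dim V_a \leq d/2$, must have phase $1$ and $\hat r \in V_a$. Outside $\mathcal{E}$ there are fewer than $L/\sqrt{n}$ such hits. By Eq.~\ref{eq:span} and the first step, the expected fraction of all other hits is $o(1)$. Hence $\chi \leq \eps + o(1)$.
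\end{proof}

\section*{Appendix C}
For a single data point, Theorem~\ref{th:twice} needs a higher rate than the given codec. We show that this cannot be avoided in the \textit{random oracle model}. In this model $G$ is a uniformly random function. Encoder and decoder are fixed before $G$ is drawn, may query it $\poly(n)$ times, and are otherwise unrestricted. The error is computed for each $G$, relative to the source defined by that $G$. Error and distortion are then averaged over $G$.

\begin{theorem}
    \label{th:oracle}
    Fix $\alpha > 1$, and let $J = \lceil 1/(\alpha-1) \rceil$ and $d = n$. In the random oracle model, the source of Section~\ref{sec:circle} has a stochastic codec with $\hatX \sim \X$, rate $R$ as in Eq.~\ref{eq:stoch}, and $D = 1 + o(1)$. Every codec for a single data point without shared randomness, with rate $R' \leq \alpha R$ and error $\eps$, has distortion
    \begin{align}
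        D' \geq \Big\lceil \frac{\alpha}{\alpha - 1} \Big\rceil^2 (1 - 10\eps) - o(1).
    \end{align}
\end{theorem}
\begin{proof}
    We have $J + 1 = \lceil \alpha/(\alpha-1) \rceil$ and $\alpha(J-1) < J$. By Eq.~\ref{eq:stoch}, $R' \leq (J - \gamma)\ell$ for some constant $\gamma > 0$ and all large $n$.

    An algorithm making $q$ queries distinguishes the value of $G$ at a hidden uniform input from a uniform string with advantage at most $q2^{-n}$. The proofs of Lemmas~\ref{lem:ideal} and~\ref{lem:hits} and of Eq.~\ref{eq:span} therefore carry over, with efficiency measured by queries. It remains to show $\chi \leq \eps + o(1)$.

    Let $G^\kappa$ be the oracle which returns zeros at $\kappa$ and agrees with $G$ elsewhere. Choose a key $\kappa$, a message, and one list for each slot. Running the decoder on this message with $G^\kappa$ and $\omega$ gives listed claims for each slot $v$; let $V_v$ be the sum of their claim spaces. For a data point $\Y$, let $\mathcal{E}(G,\Y,\omega)$ be the event that for some such choice
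    \begin{enumerate}
        \item[(i)] all listed claims are true of the long keys in $G(\kappa)$, and
        \item[(ii)] for each $v$, the claim space of slot $v$ of $\Y$ lies in $V_v$.
    \end{enumerate}

    Suppose that, given $G$, the point $\Y$ is drawn from the source independently of $\omega$. Its phase and its vectors $r_v$ are then independent of $(G,\omega)$. Fix a choice, and condition on $G^\kappa$ and $\omega$. The long keys in $G(\kappa)$ are uniform, so (i) has probability at most $\prod_v 2^{-n\dim V_v}$. Independently, (ii) has probability at most $\prod_v 2^{-n(d - \dim V_v)}$. Indeed, a slot either holds a uniform $r_v$ or requires $\dim V_v = d$. The product of the two bounds is $2^{-J\ell}$, and a union bound gives
    \begin{align}
        \Pr[\mathcal{E}] \leq 2^n\, 2^{R'} (N+1)^{Jd}\, 2^{-J\ell} = o(1).
    \end{align}
    With the actual reconstruction in place of $\Y$, we get $\Pr[\mathcal{E}] \leq \eps + o(1)$.

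    By Lemma~\ref{lem:ideal}, with probability $1 - o(1)$ none of the additional runs queries $\kappa_e$, so they give the same outputs with $G^{\kappa_e}$ as with $G$. Take $\kappa = \kappa_e$ with the actual message and lists. Then (i) holds, and by Eq.~\ref{eq:span} a hit violates (ii) with probability $o(1)$. Hence $\chi \leq \Pr[\mathcal{E}] + o(1)$.
\end{proof}

Theorem~\ref{th:twice} also holds in this model, since its proof can average over $G$ before choosing $h$. So for $R \to \infty$ and errors tending slowly to zero, the worst-case factor for a single data point is exactly $4$ when $\alpha > 2$, and at least $9$ when $\alpha < 2$. For a fixed error $\eps < 1/10$, Theorems~\ref{th:twice}(c) and~\ref{th:oracle} show that it has order $(\alpha-1)^{-2}$ as $\alpha \to 1$, with constants depending on $\eps$. In particular, no constant factor suffices at equal rates.

\section*{Appendix D}
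To prove Theorem~\ref{th:main} we still have to remove the encoder's private seed and to establish the factor of two. Let $1 \leq \Delta \leq \poly(n)$ bound the squared distance between data points.

\begin{lemma}
    \label{lem:seed}
    Fix an efficient source. Suppose that for every $\delta = 1/\poly(n)$ and every polynomial batch size $L$ there is an efficient codec without shared randomness with rate $R + C/L$, distortion at most $cD + \delta$ and error at most $\delta$. Suppose that its outputs lie in the support of the source, and that its encoder uses only $C \leq \poly(n)\, L^{2/3}$ random bits, with a polynomial independent of $L$. Then an efficient codec with a deterministic encoder satisfies Eq.~\ref{eq:sufficient}.
\end{lemma}
\begin{proof}
    Let $\pi$ be the probability that two independent data points differ. If $\pi \leq \eps/\Delta$, send nothing and output a fresh sample from the source.

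    Otherwise put $\delta = \eps/(4\Delta)$ and add $m = \lceil (2C + 4/\delta)/\pi \rceil$ pairs of data points to the batch. The lexicographic order of each unequal pair is a uniform bit \citep{neumann1951}. By Chebyshev's inequality, fewer than $C$ pairs are unequal with probability at most $\delta$. The encoder uses the first $C$ of these bits as its randomness, padding with zeros if necessary. The decoder reconstructs the added points by fresh samples.

    The rate is at most $R + C/L$, the error at most $2\delta$, and the distortion at most $cD + \delta + \delta\Delta + 2m\Delta/L$. Since $C$ and $m$ are at most $\poly(n)\,L^{2/3}$, a sufficiently large polynomial $L$ gives Eq.~\ref{eq:sufficient}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
    Theorem~\ref{th:twice}(b), applied with $\delta/(4\Delta)$ in place of $\eps$, provides the codecs required by Lemma~\ref{lem:seed}. So $4$ is always sufficient. If infinitely-often one-way functions exist, Theorem~\ref{th:four} with $d = n^2$ shows that no smaller factor is.

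    Suppose they do not exist. Fix a value $u$ for which the given codec has distortion at most $D$. Apply (F2) to the function which maps the sampler's random bits to $K = f(\X,u)$, and let the decoder run the sampler on $F^-(K)$. The joint distribution of data and reconstruction is within $\delta$ of the one obtained by exact posterior sampling. The error is therefore at most $\delta$, and by Eq.~\ref{eq:two} the distortion is at most $2D + \delta\Delta$. So $2$ is sufficient.

    That no factor below $2$ is sufficient is the known information-theoretic limit, which we verify for our definitions. Fix $q \in (0,1/2)$ and $\gamma > 0$, and let $H_2$ be the binary entropy. By Shannon's rate-distortion theorem, for some $k$ there are $2^R$ words in $\{0,1\}^k$, with $R \leq k(1 - H_2(q))$, whose nearest member is at mean Hamming distance at most $k(q+\gamma)$ from a uniform word. Let $\X$ be uniform on $\{0,1\}^k$ for every $n$. Send the codeword nearest to $\X \oplus U$, and let the decoder add $U$ to it. Then $\hatX \sim \X$ and $D \leq k(q+\gamma)$.

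    Now take any codec without shared randomness with $R' \leq R + o(1)$, and let $M$ be its message. The bits of the batch have average conditional entropy at least $H_2(q) - o(1)$ given $M$. The entropy $H_2(p)$ is an increasing concave function of the variance $p(1-p)$, since the derivative $\log((1-p)/p)/(1-2p)$ is positive and decreasing on $(0,1/2)$. The bits therefore have average conditional variance at least $q(1-q) - o(1)$.

    If the error is $o(1)$, the same bound holds for the reconstruction, as we see by clipping it to $[0,1]$ and coupling it to uniform bits. Data and reconstruction are independent given $M$, so their conditional variances add, as in \citet[Theorem~2]{theis2021}. Hence $D' \geq 2kq(1-q) - o(1)$. Letting $\gamma \to 0$ and then $q \to 0$ excludes every $c < 2$.
\end{proof}

\section*{Appendix E}
Finally, we weaken the last condition of Eq.~\ref{eq:sufficient}. We only require that each efficient test distinguishes the reconstructed batch from a real one with advantage at most $\eps$ for all large $n$. The first half of the next result formalizes the practice of sending a seed for a pseudorandom generator \citep{wagner2022}. The second rests on an observation of \citet{goldreich1990}.

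\begin{theorem}
    Against efficient tests, the smallest sufficient factor is $1$ if one-way functions exist, and $2$ if infinitely-often one-way functions do not exist.
\end{theorem}
\begin{proof}
    If one-way functions exist, send a seed $S$ of $n$ bits and run the given codec once with $(U_1, \dots, U_L) = G(S)$. By (F1), efficient tests have advantage $n^{-\omega(1)}$ and the distortion is $D + n^{-\omega(1)}$. The proof of Lemma~\ref{lem:seed} applies unchanged, so $1$ is sufficient. No smaller factor is, since in the binary example of Appendix~D the conditional variance of the data alone gives $D' \geq kq(1-q) - o(1)$.

    If infinitely-often one-way functions do not exist, $2$ is sufficient by Theorem~\ref{th:main}. Let $P_0$ and $P_1$ be the distributions of real and reconstructed batches for an efficient codec. Apply (F2) to the function which maps a bit $b$ and a random string to a sample of $P_b$, and consider the test which outputs the recovered bit. With exact posterior sampling its advantage would be
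    \begin{align}
        \frac{1}{2}\sum_y \frac{(P_0(y) - P_1(y))^2}{P_0(y) + P_1(y)} \geq \|P_0 - P_1\|_{\mathrm{TV}}^2,
    \end{align}
    by the Cauchy--Schwarz inequality. Using $F^-$ loses at most $2\delta$. A codec which fools efficient tests thus has error $o(1)$ in total variation, and the binary example excludes every $c < 2$.
\end{proof}

\end{document}
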